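\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sy}{sym}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\fS}{\mathfrak S}
\newcommand{\E}{\mathsf E}
\newcommand{\bj}{\mathbf j}
\begin{document}

\title{Exact Energy Correlations of All Orders across the Ericson Transition
for Broken Time-Reversal Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In stochastic scattering, the cross--section is a random function of energy.
Its distribution at one energy is known for any overlap of the resonances. Its
autocorrelation function, on which the analysis of fluctuation data rests, has
been available only in limits and approximations. We treat the Heidelberg model
in the unitary symmetry class, at the band center and in the limit of infinitely
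many levels, with any fixed number of channels and arbitrary transmission
coefficients. We prove a closed formula for all correlation functions of
scattering matrix elements at arbitrary energies. For $n$ elements and $n$
conjugates, it consists of at most $2n$-fold integrals over elementary
functions, whatever the number of channels. In particular, the inelastic
cross--section autocorrelation function is given by an explicit twofold and an
explicit fourfold integral throughout the Ericson transition.
\end{abstract}
\maketitle

\textit{Introduction} ---
Cross--sections of nuclei, quantum dots and microwave networks fluctuate with
energy \cite{MRW,FS26}. For strongly overlapping resonances, Ericson predicted a
Lorentzian autocorrelation function whose width measures the lifetime of the
compound system \cite{Ericson}. K\"ohnes, Che, Dietz and Guhr \cite{KCDG} derived
how this regime is approached at a fixed energy, starting from the exact
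distribution of an off-diagonal scattering matrix element \cite{Kumar}. Their
analysis has since been extended to time-reversal invariant systems \cite{KG}.
Ericson's phenomenon, however, concerns the dependence on energy. To follow it
through the transition, one needs exact results at several energies.

The two-point function of the scattering matrix $S$ was found by Verbaarschot,
Weidenm\"uller and Zirnbauer \cite{VWZ}, see \cite{SFS} for the unitary class.
Davis and Boos\'e \cite{DB} obtained three- and four-point functions in which all
factors $S$ share one energy and all factors $S^*$ another. The cross--section
autocorrelation function is not of this form. Dietz \textit{et al.} \cite{DHRSW},
working in the orthogonal class, considered it out of analytical reach and
proposed an approximation. There are also results for a Breit--Wigner model
\cite{EDR}, asymptotic results in the Ericson regime \cite{AWM}, and series in
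the inverse channel number for perfect coupling, with energies arranged as by
Davis and Boos\'e \cite{Novaes}. We know of no exact evaluation for general
overlap in any symmetry class. Here we give one for the unitary class, together
with all higher correlation functions.

\textit{Scattering process} ---
For $M$ channels coupled to $N$ bound states with Hamiltonian $H$, one has
\begin{equation}
S_{ab}(E)=\delta_{ab}-2\pi i\,W_a^\dagger
\Bigl(E-H+i\pi\sum_{c=1}^M W_cW_c^\dagger\Bigr)^{-1}W_b ,
\qquad \sigma_{ab}=|S_{ab}|^2 .
\label{S}
\end{equation}
The coupling vectors obey $W_c^\dagger W_d=\delta_{cd}\gamma_c\nu/\pi$ with
$\gamma_c>0$. We allow $\operatorname{Im}E\ge0$, which includes uniform absorption.

\textit{Heidelberg approach} ---
We draw $H$ from the Gaussian Unitary Ensemble (GUE) with variance $\nu^2/N$ and
put $\nu=N/\pi$, so that the mean level spacing $D$ at the band center is one. An
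overbar denotes the ensemble average followed by the limit $N\to\infty$ at fixed
$M$, $\gamma_c$ and energies. These assumptions hold throughout. We write
\begin{equation}
r_c=\frac{1-\gamma_c}{1+\gamma_c},\qquad T_c=1-r_c^2,\qquad S^\fl=S-\diag(r_c).
\end{equation}
The transmission coefficients $T_c\in(0,1]$ are arbitrary, and so is the
Weisskopf parameter $\Xi=\Gamma/D=\sum_cT_c/2\pi$. Our goal is to calculate
\begin{equation}
\mathcal C=\overline{\prod_{u=1}^{n}S^\fl_{a_ub_u}(E_u)
\prod_{u=n+1}^{n+n'}S^\fl_{b_ua_u}(E_u)^*}
\label{C}
\end{equation}
for all channel indices and energies. Since $S$ is bounded, these moments
determine its joint distribution at any finite set of energies. We put
$s_u=2\pi iE_u$ for $u\le n$ and $s_u=(2\pi iE_u)^*$ for $u>n$.

\textit{Correlation functions of all orders} ---
For $x_j>0$ and $0<y_j<1$, $j=1,\dots,m$, let
\begin{equation}
\Lambda=\diag(x_1,\dots,x_m|-y_1,\dots,-y_m),\quad
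\Delta=\det\Bigl[\frac1{x_j+y_l}\Bigr],\quad
\mathcal F=\prod_{c=1}^M\prod_{j=1}^m\frac{1-T_cy_j}{1+T_cx_j}.
\end{equation}
The matrix $\Lambda$, with entries $\Lambda_1,\dots,\Lambda_{2m}$, acts on the
superspace $\mathcal V=\mathbb C^{m|m}$. A permutation $\pi$ acts on tensor powers
by moving slot $i$ to slot $\pi(i)$, with a sign for each exchange of odd vectors.
Thus $\Str(\pi\bigotimes_iZ_i)$ is the product of $\Str(\cdots Z_{\pi(i)}Z_i)$ over
the cycles of $\pi$.

The energies enter through an operator $\Psi_m(s_1,\dots,s_n)$ on
$\mathcal V^{\otimes n}$ which does not depend on the channels. To define it,
consider the algebra of sums $\sum_{\pi\in\fS_n}c_\pi(v_1,\dots,v_n)\,\pi$ with the
rule $\pi v_i=v_{\pi(i)}\pi$, and its elements
\begin{align}
\mathcal M_\pm(\xi,x)&=\sum_{I\subset\{1,\dots,n\}}\ \prod_{i\in I}
\frac1{(\xi-s_i)(v_i-x)}\sum_{\pi\in\fS_I}(\pm1)^{\#\pi}\,\pi ,\\
\mathcal K(x,y)&=\oint\frac{d\xi}{2\pi i}\oint\frac{d\xi'}{2\pi i}\,
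\frac{e^{x\xi+y\xi'}}{\xi'-\xi}\,\mathcal M_+(\xi,x)\,\mathcal M_-(\xi',-y).
\label{K}
\end{align}
Here $\#\pi$ counts the cycles in $I$, and the contours are circles with
$|\xi|>|\xi'|>\max|s_i|$. Hence $\mathcal K$ is a finite sum of exponentials with
rational coefficients. We show in Appendix C that the $\mathcal K(x,y)$ commute
with one another and that the coefficients in
\begin{equation}
\det\bigl[\mathcal K(x_j,y_l)\bigr]_{j,l=1}^m=\sum_\pi c_\pi(v)\,\pi
\label{det}
\end{equation}
have at most simple poles at $v_i=\Lambda_j$. For distinct $\Lambda_j$ we define
\begin{equation}
\Psi_m=\sum_{\bj}\sum_{\pi\in\fS_n}
\frac{\Res_{\bj}c_\pi}{\bj!\,|\Lambda_{j_1}\cdots\Lambda_{j_n}|}\,
|\bj\rangle\langle\bj|\,\pi .
\label{Psi}
\end{equation}
The index $\bj=(j_1,\dots,j_n)$ labels the product basis, $\bj!$ is the number of
permutations fixing $\bj$, and $\Res_\bj$ is the residue at
$v_1=\Lambda_{j_1},\dots,v_n=\Lambda_{j_n}$. The observed channels enter through
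\begin{equation}
\ell^\pi_u=\delta_{a_ub_{\pi(u)}}\,\frac{T_{a_u}}{1+T_{a_u}\Lambda}\times
\begin{cases}
1+\Lambda,& u\le n<\pi(u),\\
\Lambda,& \pi(u)\le n<u,\\
-r_{a_u}\Lambda,&\text{otherwise.}
\end{cases}
\label{link}
\end{equation}

\medskip\noindent\textbf{Theorem 1.}
\textit{In the GUE model above, the limit \eqref{C} exists for all
$\operatorname{Im}E_u\ge0$. It vanishes if exactly one of $n,n'$ is zero. For
$n,n'\ge1$,}
\begin{equation}
\mathcal C=\sum_{m=1}^{\min(n,n')}\frac1{m!^2}\int_0^\infty\! d^mx\int_0^1\! d^my\;
\mathcal F\sum_{\pi\in\fS_{n+n'}}
\Str\Bigl[\pi\Bigl(\bigotimes_u\ell_u^\pi\Bigr)(\Psi_m\otimes\Psi_m')\Bigr],
\label{main}
\end{equation}
\textit{where $\Psi_m=\Psi_m(s_1,\dots,s_n)$ and
$\Psi'_m=\Psi_m(s_{n+1},\dots,s_{n+n'})$. The integrals converge absolutely.}
\medskip

For $n=1$ one finds $\mathcal K=ve^{s(x+y)}/[(v-x)(v+y)]$ and
$\Psi_1=e^{s(x+y)}/(x+y)$, which gives the known two-point function \cite{SFS}. By
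Eq.~\eqref{K}, a common shift $s_i\to s_i+s_0$ multiplies $\Psi_m$ by
$e^{s_0\Str\Lambda}$. Absorption, $\operatorname{Im}E_u=\tau_{\rm abs}/4\pi$, therefore
just multiplies $\mathcal F$ by $e^{-\tau_{\rm abs}\Str\Lambda}$.

The proof occupies the next two sections and Appendices A to C. We expand in
characters of the unitary group. The variables $x_j,y_j$ emerge as scaled arm and
leg lengths of Young diagrams.

\textit{Character expansion and starting point} ---
Write a diagram with $K$ boxes in Frobenius notation,
$\lambda=(p_1\dots p_m|q_1\dots q_m)$, and call $m$ its rank. Let $P_\lambda$ be
its central projector in $\mathbb C\fS_K$, $f^\lambda$ its dimension, and
$[\lambda]=\prod_j(-1)^{q_j}p_j!q_j!$ the product of its nonzero contents. We use
four standard facts.

(i) The element $J_l=\sum_{i<l}(i\,l)$ acts on Young's basis as the content of the
box containing $l$. Moreover $f^\lambda[\lambda]=\pm K!\,\Delta_\lambda$ with
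$\Delta_\lambda=\det[1/(p_j+q_l+1)]>0$ \cite{Mac}.

(ii) The tensor powers of $\mathbb C^{m|m}$ contain exactly the diagrams of rank at
most $m$. For rank $m$, the Schur function with power sums $\Str\Lambda^k$ is
$\mathsf s_\lambda(\Lambda)=\det[x_j^{p_i}]\det[y_j^{q_i}]/\Delta$ \cite{BR}.

(iii) The Haar average of $U^{\otimes k}XU^{\dagger\otimes k}$ over $U(d)$ is
$\prod_{l\le k}(d+J_l)^{-1}\sum_\pi\Tr(\pi^{-1}X)\,\pi$ \cite{CS}.

(iv) If $p_j/N\to x_j$ and $q_j/N\to y_j$ at fixed rank, then $(K/N)^k$ times the
normalized character of a fixed $\pi\in\fS_k$ tends to
$\Str(\pi\Lambda^{\otimes k})$ \cite{VK}.

By Appendix A, we may replace Eq.~\eqref{S} by the discrete-time model \cite{FS00}
\begin{equation}
S^\fl_{ab}(E)=-\frac{\sqrt{T_aT_b}}{r_a}\sum_{k\ge1}\bigl[(z\rho U)^k\bigr]_{ab},
\qquad z=e^{2\pi iE/N},\quad\rho=\diag(r_1,\dots,r_M,1,\dots,1),
\label{CUE}
\end{equation}
with $U$ Haar distributed on $U(N)$. The factor $1/r_a$ cancels against the first
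$\rho$. For now let $\operatorname{Im}E_u>0$, and put $z_u=e^{s_u/N}$.

Call the points $1,\dots,n$ marked, and set
\begin{equation}
\Omega_k(z)=\frac1{(k-n)!}\sum_\pi\pi\prod_{i=1}^nz_i^{k_i-1}.
\end{equation}
The sum is over those $\pi\in\fS_k$ with exactly one marked point in each cycle,
and $k_i$ is the length of the cycle through $i$. Each $(k_1,\dots,k_n)$ occurs
$(k-n)!$ times. Let $Y_u=e_{b_u}e_{a_u}^\dagger$ be matrix units and
$Y=Y_1\otimes\dots\otimes Y_n\otimes1\otimes\cdots\otimes1$. Up to prefactors, the
part of degree $K$ in $U$ of the first product in Eq.~\eqref{C} is
$\Tr[\Omega_K(z)Y(\rho U)^{\otimes K}]$.

On $(\mathbb C^N)^{\otimes K}$, let $\E$ be the average over conjugation by $\fS_K$
and $\langle X\rangle=\Tr(P_\lambda X)/\Tr P_\lambda$. By Schur--Weyl duality and
Schur orthogonality, the correlation function at finite $N$ is
\begin{equation}
\prod_u\bigl(-z_u\sqrt{T_{a_u}T_{b_u}}\bigr)\sum_\lambda\mathcal C_\lambda,\qquad
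\mathcal C_\lambda=\frac{\langle B\,(\rho^2)^{\otimes K}B'^\dagger\rangle}
{\prod_{u\le n}r_{a_u}\prod_{u>n}r_{b_u}},\qquad
B=f^\lambda\,\E[\Omega_K(z)Y].
\label{PW}
\end{equation}
Here $B'$ is built in the same way from the second product before conjugation, and
$\lambda$ has at most $N$ rows, i.e.\ $q_1<N$. Each $\mathcal C_\lambda$ is a
polynomial in $r_1,\dots,r_M$.

Only ranks $m\le\min(n,n')$ contribute. Indeed, on $\mathbb C^{n|n}$ take
$Z=\diag(z|z)$, all of whose powers have supertrace zero, and let $\mathsf p_i$
project on the $i$th even vector. Then
\[
(K-n)!\,\Omega_K(z)=\sum_{\pi\in\fS_K}\Str\bigl[\pi^{-1}\,
\mathsf p_1\otimes\dots\otimes\mathsf p_n\otimes Z^{\otimes(K-n)}\bigr]\,\pi ,
\]
which by (ii) vanishes in every representation of rank above $n$.

The relevant $K$ are of order $N$. The key step is to trade the long cycles in
$\Omega_K$ for short ones. Each unmarked point carries a factor $z_i=1+(z_i-1)$.
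Expand the product, and relabel the points which carry $z_i-1$ as $n+1,\dots,k$.
The remaining points are inserted into the existing cycles in all possible ways,
which is multiplication by $J_{k+1}\cdots J_K$. Hence
\begin{equation}
\E[\Omega_K(z)Y]=\sum_{k=n}^K\frac1{(K-k)!}\,\E[\Omega_k(z-1)J_{k+1}\cdots J_KY].
\end{equation}
By (i), $J_{k+1}\cdots J_K$ vanishes unless the first $k$ boxes contain the whole
diagonal of $\lambda$. It thus acts as $[\lambda]w_k$, and on the range of
$P_\lambda$
\begin{equation}
B=\pm\Delta_\lambda\sum_{k=n}^K\frac{K!}{(K-k)!}\,\E[\Omega_k(z-1)w_kY],\qquad
w_k=\sum_{\substack{\kappa\vdash k\\ \text{rank }\kappa=m}}\frac{P_\kappa}{[\kappa]}.
\label{B}
\end{equation}
The sign is the same for $B'$.

\textit{Derivation of the limit} ---
Fix $\tau_0$, let $K\le\tau_0N$, and put $x_j=(p_j+\frac12)/N$ and
$y_j=(q_j+\frac12)/N$. Then $\Delta_\lambda=N^{-m}\Delta$ and $K/N=\Str\Lambda$.
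Let $\mu=1/(3\tau_0)$. Appendix B shows that the terms $k,k'$ of $B,B'$ contribute
to the numerator of $\mathcal C_\lambda$ at most
\begin{equation}
N^{-2m}\,\Delta\,\frac{C^{k+k'}}{k!\,k'!}\qquad
\text{for all complex }r_c\text{ with }|r_c|^2\le1+\mu ,
\label{bound}
\end{equation}
with $C$ independent of $N$ and $\lambda$. By the maximum principle,
$N^{2m}|\mathcal C_\lambda|\le C'\Delta$ on this polydisc. Now let $x,y$ converge to
a point with distinct nonzero $\Lambda_j$. By Vitali's theorem, it suffices to find
the limits of the Taylor coefficients of $N^{2m}\mathcal C_\lambda$ at $r_c=1$,
i.e.\ at $T_c=0$. By Eq.~\eqref{bound}, we may do this at fixed $k,k'$.

Let $\theta\in\mathbb C\fS_h$, and let $X$ be a tensor product of fixed $M\times M$
matrices in a subset $I$ of the first $h$ slots. Since $\langle\cdot\rangle$ is
$U(N)$ invariant, (iii) and (iv) give
\begin{equation}
K^hN^{|I|-h}\langle X\theta\rangle\longrightarrow
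\sum_{\pi\in\fS_I}\Tr(\pi^{-1}X)\,\Str(\pi\Lambda^{\otimes h}\theta),
\label{local}
\end{equation}
where the first trace is over the slots in $I$.

In Eq.~\eqref{B}, $\frac{K!}{(K-k)!}\E$ sums over all placements of $k$ points in
$K$ slots. Write $\rho^2=1-T$ and take a fixed order in $T$. Cyclicity of the trace
moves all permutations to the right. We obtain one expression
$\langle X\theta\rangle$ for each of the finitely many overlap patterns. A pattern
which occupies $h$ slots occurs $K^h(1+o(1))$ times and contributes $O(N^{h-|I|})$,
while the factors $z_u-1\sim s_u/N$ supply $N^{-(k-n)-(k'-n')}$. Now $h-|I|$ is the
number of slots holding only unmarked points. Therefore a pattern survives only if
every unmarked point is alone in its slot. Tracing out these slots and summing over
$k$ yields
\begin{equation}
\Phi_m(s)=\sum_{k\ge n}\Str_{n+1,\dots,k}
\bigl[(1^{\otimes n}\otimes\Lambda^{\otimes(k-n)})\,\Omega_k(s)\,w_k\bigr].
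\label{Phi}
\end{equation}
The same holds for $B'^\dagger$, because $\Omega_k(z)^\dagger=\Omega_k(z^*)$. The
series is entire, as $w_k$ has norm at most $C^k/k!$, see Appendix B.

We include the denominator of $\mathcal C_\lambda$ and keep $\rho^2$ unexpanded in
the marked slots. Each remaining slot then carries one of the following channel
matrices:
\begin{itemize}
\item $r_{a_u}Y_u$ or $r_{b_u}Y_u$, if it holds a single marked point $u\le n$ or
$u>n$, respectively;
\item $Y_uY_{u'}$, if it is shared by marked points $u\le n<u'$;
\item $-T$, if it holds no point. A set of $l$ such slots has the weight $1/l!$.
\end{itemize}
We sum Eq.~\eqref{local} cycle by cycle. The cycles containing only $-T$
exponentiate to
\[
\exp\sum_{l\ge1}\frac{(-1)^l}{l}\Tr T^l\,\Str\Lambda^l=\mathcal F .
\]
The other cycles define a permutation $\pi\in\fS_{n+n'}$, where $Y_{\pi(u)}$ is the
next matrix unit after $Y_u$ in the channel trace. This forces
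$a_u=b_{\pi(u)}=:c$. In the supertrace, the factors appear in the opposite order.
Summing over the number of slots $-T$ between $u$ and $\pi(u)$ inserts
$\Lambda/(1+T_c\Lambda)$ to the left of the operator at $u$. It comes with one
factor $r_c$ if $u\le n$ and one if $\pi(u)>n$. If both conditions hold, $u$ and
$\pi(u)$ may instead share a slot, which inserts the identity. Together these give
\[
1+\frac{r_c^2\Lambda}{1+T_c\Lambda}=\frac{1+\Lambda}{1+T_c\Lambda}.
\]
The prefactor in Eq.~\eqref{PW} adds one $T_c$ for each $u$, and the sign
$(-1)^{n+n'}$. The first two cases of Eq.~\eqref{link} occur equally often, so this
sign can be assigned to the third. Appendix C proves $\Delta\Phi_m=\Psi_m$. Thus
$N^{2m}$ times the term $\lambda$ in Eq.~\eqref{PW} tends to the integrand of
Eq.~\eqref{main}.

The sum over $\lambda$ is a Riemann sum of mesh $1/N$ over ordered $x_j>0$ and
ordered $y_j\in(0,1)$. The integrand is symmetric in each set, which explains
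$1/m!^2$. Since $\Delta$ is bounded by the permanent of $[1/(x_j+y_l)]$, which is
locally integrable, dominated convergence applies for $K\le\tau_0N$.

It remains to remove the cutoff. The first product in Eq.~\eqref{C} is bounded by
$2^n$ for all energies in the upper half-plane. The shift $E_u\to E_u+i\eta$
multiplies its part of degree $K$ by $e^{-2\pi\eta K/N}$, and different degrees are
orthogonal. If $\operatorname{Im}E_u>\eta$, Parseval's identity and the
Cauchy--Schwarz inequality therefore bound the terms $K>\tau_0N$ by
$2^{n+n'}e^{-4\pi\eta\tau_0}$. They also bound the sum of the moduli of all terms by
$2^{n+n'}$. By Fatou's lemma, the same bound holds for the integrals of the moduli
in Eq.~\eqref{main}. This proves Theorem 1 in the open half-plane. For
$\operatorname{Im}E_u\ge0$ we apply it at $E_u+i\eta$, which multiplies the integrand
by $e^{-4\pi\eta\Str\Lambda}$, and let $\eta\downarrow0$. Monotone convergence gives
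absolute integrability, so the right side converges. The left side converges by
Appendix A. \hfill$\square$

\textit{Relation to the cross--section correlations} ---
Let $a\ne b$ and take $n$ factors $S_{ab}(E_i)$ together with their conjugates.
Only permutations which exchange the two groups contribute to Eq.~\eqref{main}.
Their sum places $n!$ times the graded symmetrizer on both sides of $\Psi_m$. The
symmetric tensors have a basis labeled by multisets $J$ of $n$ indices without
repeated odd index. The compression of $\Psi_m$ is diagonal in this basis, and
$\Psi_m'$ is the complex conjugate of $\Psi_m$. Hence
\begin{equation}
\overline{\prod_{i=1}^n\sigma_{ab}(E_i)}=\sum_{m=1}^n\frac1{m!^2}
\int_0^\infty\! d^mx\int_0^1\! d^my\;\mathcal F\sum_J|\psi_J|^2\prod_{j\in J}t(\Lambda_j),
\label{sig}
\end{equation}
where
\begin{equation}
t(v)=\frac{T_aT_b\,|v|\,(1+v)}{(1+T_av)(1+T_bv)},\qquad
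\psi_J=\sum_{\bj}\sum_\pi\frac{\Res_\bj c_\pi}{|\Lambda_{j_1}\cdots\Lambda_{j_n}|},
\label{psi}
\end{equation}
and $\bj$ runs over the distinct orderings of $J$. All integrands are nonnegative.

For $n=2$ the residues are evaluated in Appendix D. To state the result, let
$j_0(u)=\sin u/u$ and $j_1=-j_0'$ be the spherical Bessel functions, and put
\begin{gather*}
x_{12}=x_1-x_2,\quad y_{12}=y_1-y_2,\quad\tau_{jl}=x_j+y_l,\quad
\tau_\pm=\tau_{12}\tau_{21}\pm\tau_{11}\tau_{22},\\
\mathsf a=j_0(\omega x_{12})j_0(\omega y_{12}),\quad
\mathsf b=j_1(\omega x_{12})j_1(\omega y_{12}),\quad
\mathsf c=\frac{2j_1(\omega x_{12})}{\omega x_{12}}\,j_0(\omega y_{12}).
\end{gather*}

\medskip\noindent\textbf{Theorem 2.}
\textit{In the GUE model above, let $a\neq b$, let $E,\varepsilon$ be real and
$\omega=\pi\varepsilon/D$. Then
$\overline{\sigma_{ab}(E+\varepsilon/2)\,\sigma_{ab}(E-\varepsilon/2)}=I_1+I_2$ with}
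\begin{align}
I_1&=4\int_0^\infty\! dx\int_0^1\! dy\;\frac{\mathcal F}{(x+y)^2}
\Bigl[t(x)^2\phi_1^2+t(x)t(-y)\phi_2^2\Bigr],\\
I_2&=\omega^4\int_0^\infty\! d^2x\int_0^1\! d^2y\;\mathcal F\Delta^2
\Bigl[2t(x_1)^2\phi_3^2+t(x_1)t(x_2)\phi_4^2\nonumber\\
&\hspace{48mm}+t(-y_1)t(-y_2)\phi_5^2+4t(x_1)t(-y_1)\phi_6^2\Bigr],
\end{align}
\textit{where}
\begin{align*}
\phi_1&=j_0(\omega x)\cos\omega y-j_1(\omega x)\sin\omega y,&
\phi_2&=j_0(\omega x)\cos\omega y+\tfrac xy\,j_1(\omega x)\sin\omega y,\\
\phi_3&=\tau_{21}\tau_{22}\,\mathsf c,&
\phi_4&=\tau_+(\mathsf a-\mathsf c)-\tau_-\mathsf b,\\
\phi_5&=\tau_+\mathsf a-\tau_-\mathsf b+x_{12}^2\,\mathsf c,&
\phi_6&=\tau_{22}\bigl[\tau_{11}(\mathsf a+\mathsf b)-x_{12}\,\mathsf c\bigr].
\end{align*}

The autocorrelation function is $I_1+I_2-\overline{\sigma_{ab}}^{\,2}$, where
$\overline{\sigma_{ab}}=\int dx\,dy\,\mathcal F\,[t(x)+t(-y)]/(x+y)^2$ by
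Eq.~\eqref{sig}. Elastic scattering and correlations between different
cross--sections, hence also those of the conductance, are covered by Theorem 1 with
the kernel \eqref{K2}.

\textit{Comparison with known limits} ---
We record three analytical checks of Theorem 2. They are not used in the proofs.

At $\varepsilon=0$ we have $I_2=0$ and $\phi_1=\phi_2=1$. With $\lambda_1=1+2x$ and
$\lambda_2=1-2y$, $I_1$ is the moment $\overline{\sigma_{ab}^2}$ implied by the
characteristic function in Eq.~(4) of Ref.~\cite{KCDG}.

For perfect coupling, $T_c=1$, the substitution $u=(1-y)/(1+x)$ reduces the
coefficient of $\omega^2$ in $I_1$ to
\[
-4\int_0^1du\;u^{M-1}\bigl[2u-2-(1+u)\ln u\bigr]=-\frac4{M^2(M+1)^2}.
\]
This agrees with $\overline{(\partial_E\sigma_{ab})^2}=8\pi^2/[M(M+1)]^2$, which
follows independently from the distribution of the time-delay matrix \cite{BFB}.

In the Ericson regime one replaces $\mathcal F$ by $e^{-2\pi\Xi\Str\Lambda}$ and
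$t(v)$ by $T_aT_b|v|$, and extends the $y$ integrations to infinity. With
$\zeta=\varepsilon/\Gamma$ this gives
\[
I_1/\overline{\sigma_{ab}}^{\,2}=2-\zeta^2+\tfrac56\zeta^4+\dots,\qquad
I_2/\overline{\sigma_{ab}}^{\,2}=\tfrac16\zeta^4+\dots
\]
To this order the sum is Ericson's $1+1/(1+\zeta^2)$. Both integrals are needed to
produce the Lorentzian.

\textit{Conclusion} ---
We calculated all energy correlation functions of the scattering matrix in the
unitary Heidelberg model, for any fixed number of channels and any overlap of the
resonances. This extends the exact description of the Ericson transition from one
energy to the random function itself. The energies and the channels separate: the
former enter only through the determinant \eqref{det}, the latter only through
rational factors. The cross--section autocorrelation function can thus be compared
with data in the region of weak overlap, with $D$, the $T_c$ and the absorption as
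the only input. We have not treated the orthogonal and symplectic classes. The
summation in Appendix C rests on a determinantal formula specific to the unitary
group.

\section*{Endmatter}

\textit{Appendix A: Equivalence of the two models} ---
The argument is of the type used in Ref.~\cite{AW}. By unitary invariance we take
$W_c\propto e_c$. Both models then read
$S=(1-\sqrt\gamma\,G\sqrt\gamma)(1+\sqrt\gamma\,G\sqrt\gamma)^{-1}$, where $G$ is the
upper left $M\times M$ block of $i\nu(E-H)^{-1}$ or of $(1+zU)(1-zU)^{-1}$. For the
second model put $G=1+2\hat G$. Then
$S=r-\sqrt T\,\hat G\,[1+(1-r)\hat G]^{-1}\sqrt T$, which is Eq.~\eqref{CUE} by the
resolvent identity. As $G+G^\dagger\ge0$, $S$ is a contraction and depends
continuously on $G$.

In both cases $G=\sum_jF(E-\epsilon_j)\,Nu_ju_j^\dagger$. For the GUE,
$F(E)=i/(\pi E)$ and the $\epsilon_j$ are the eigenvalues. In the circular case,
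$F(E)=(i/N)\cot(\pi E/N)$ and the eigenvalues are $e^{-2\pi i\epsilon_j/N}$ with
$|\epsilon_j|\le N/2$. The $u_j\in\mathbb C^M$ are truncated columns of an
independent Haar unitary matrix. Any fixed number of the $\sqrt Nu_j$ converge to
independent standard complex Gaussian vectors. Both level processes are
determinantal with a projection kernel, have an even and uniformly bounded density,
and converge to the sine process \cite{AGZ}. Hence the sums over $|\epsilon_j|\le R$
have the same joint limit in law at finitely many energies. This includes real
energies, which almost surely are not levels.

The remainder has mean square $O(1/R)$, uniformly in $N$ and locally uniformly in
$E$. Indeed, given the levels, its variance is at most a constant times $\sum|F|^2$
and its mean is $\sum F$ times the identity, with sums over $|\epsilon_j|>R$. The
variance of $\sum F$ is at most the mean of $\sum|F|^2$, which is $O(1/R)$. The mean
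of $\sum F$ is $O(1/R)$, since $F(E-\epsilon)+F(E+\epsilon)=O(\epsilon^{-2})$. Letting
$R\to\infty$, both models converge to the same limit, and this limit is continuous
in probability on $\operatorname{Im}E\ge0$. The moments \eqref{C} therefore exist,
agree and are continuous there.

\medskip
\textit{Appendix B: Uniform bound} ---
Constants $C$ depend only on $n,n',M,\tau_0$ and the energies. Let $\Pi_h$ project
the first $h$ slots on $\mathbb C^M$, and let $\mathcal N$ count the slots lying in
$\mathbb C^M$. By (iii) and $\sum_\pi M^{\#\pi}\pi=\prod_l(M+J_l)$, the $U(N)$ average
of $\Pi_h$ is $\prod_{l\le h}(M+J_l)/(N+J_l)$. Its norm is at most $(M)_h/N^h$, with
the rising factorial $(M)_h$. Put
\[
A=\Pi_n\,\mathcal N^n(1+\mu)^{\mathcal N}\le C\,\Pi_n(1+2\mu)^{\mathcal N-n}.
\]
Expanding the last factor in projectors, we see that the average of $A$ has norm at
most $C\sum_l\binom Kl(2\mu)^l(M)_{n+l}N^{-n-l}\le CN^{-n}$.

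Let $X=\E[\theta Y]$ with $\theta\in\mathbb C\fS_K$. We have $Y=\Pi_nY$,
$Y^\dagger Y\le\Pi_n$ and $\E[\Pi_n]=\binom{\mathcal N}n/\binom Kn$. All these operators
commute with $\mathcal N$. The operator Cauchy--Schwarz inequality for $\E$, applied on
each eigenspace of $\mathcal N$, gives
$XX^\dagger\le CK^{-n}\mathcal N^n\,\E[\theta\Pi_n\theta^\dagger]$. Hence
\begin{equation}
\|X\|_\mu^2:=\langle XX^\dagger(1+\mu)^{\mathcal N}\rangle
\le CK^{-n}\langle\theta A\theta^\dagger\rangle
\le C(KN)^{-n}\langle\theta\theta^\dagger\rangle ,
\label{CS}
\end{equation}
where we replaced $A$ by its $U(N)$ average in the last step.

Take $\theta=\Omega_k(z-1)w_k$. The norm of $\Omega_k(z-1)$ is at most $C^kN^{n-k}$.
Further, $\langle P_\kappa\rangle=f^\kappa f^{\lambda/\kappa}/f^\lambda$, where
$f^{\lambda/\kappa}$ counts skew standard tableaux. Let
$\kappa=(p'|q')\subset\lambda$ have rank $m$. Entries increase along each arm and
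leg, so
\[
f^{\lambda/\kappa}\le\frac{(K-k)!}{\prod_j(p_j-p_j')!\,(q_j-q_j')!},\qquad
\frac{f^{\lambda/\kappa}}{f^\lambda}\le\frac{(K-k)!}{K!}\,\frac{K^{k-m}}{\Delta_\lambda},
\]
using (i). The multinomial theorem gives $|[\kappa]|\ge(k-m)!/(2m)^k$, and (ii) gives
$\sum_\kappa f^\kappa\le(2m)^k$. By Eq.~\eqref{CS}, the term $k$ of Eq.~\eqref{B}
therefore has squared norm at most
\[
\Delta_\lambda N^{-m}(K/N)^{2k-m-n}\,C^k/k!^2\le N^{-2m}\Delta\;C'^k/k!^2 .
\]
For $|r_c|^2\le1+\mu$ we have
$|\langle X(\rho^2)^{\otimes K}X'^\dagger\rangle|\le\|X\|_\mu\|X'\|_\mu$, and
Eq.~\eqref{bound} follows.

\medskip
\textit{Appendix C: Summation of the series} ---
For an operator $O$ on the slots $I\subset\{1,\dots,n\}$ define
\[
\sy_I(O)=\sum_{\pi\in\fS_I}\Str\Bigl[\bigotimes_{i\in I}(v_i-\Lambda)^{-1}\;O\,\pi^{-1}\Bigr]\pi ,
\]
with $\sy_\emptyset=1$, and put
\begin{equation}
\mathcal T_m=\sum_{I\neq\emptyset}\sy_I\bigl(\Lambda^{\otimes I}\Phi_m(s_I)\bigr),\qquad
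\mathcal G(\Sigma,\Lambda)=\sum_I\sy_I\Bigl(\bigotimes_{i\in I}(\Sigma-s_i)^{-1}\Bigr).
\end{equation}
We prove that the $\mathcal K(x,y)$ commute and that
\begin{equation}
\Delta\,\mathcal T_m=\det[\mathcal K(x_j,y_l)].
\label{claim}
\end{equation}
The poles of $c_\pi$ are then simple, and
$\Res_\bj c_\pi=|\Lambda_{j_1}\cdots\Lambda_{j_n}|\,\langle\bj|\Delta\Phi_m\pi^{-1}|\bj\rangle$.
Since $\Phi_m$ connects a basis vector only with its permutations, this is equivalent
to $\Delta\Phi_m=\Psi_m$.

\textit{Reduction to $m=1$.} For the moment let $\Lambda=\diag(x_1,\dots,x_d)$ be an
ordinary matrix, $\Str=\Tr$, and $\Sigma=U\diag(\xi_1,\dots,\xi_d)U^\dagger$. Eynard and
Prats Ferrer (Theorems 4.1, 5.2 and 5.3 of Ref.~\cite{EPF}) proved that the
$\mathcal M_+(\xi,x)$ commute and that
\begin{equation}
\int_{U(d)}dU\,e^{\Tr\Sigma\Lambda}\,\mathcal G(\Sigma,\Lambda)
=\text{const}_d\;\frac{\det[e^{\xi_kx_l}\mathcal M_+(\xi_k,x_l)]}
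{\prod_{k<l}(\xi_k-\xi_l)(x_k-x_l)} .
\label{EPF}
\end{equation}
Their $n!\times n!$ matrices arise by representing $c(v)\pi$ with the entry
$c(v_{\alpha(1)},\dots,v_{\alpha(n)})$ at position $(\alpha,\alpha\pi)$. Their
$X,Y,x_i,y_i$ are our $-\diag\xi,\Lambda,-s_i,v_i$. The orientation of the traces is
immaterial, by transposition.

Multiply Eq.~\eqref{EPF} by $\prod_{i\le n}v_i(\xi_i-s_i)$ and let $s_i\to\xi_i$. With
the eigenprojectors $\mathsf p_i$ of $\Sigma$, the left side becomes
\[
\mathbb T=\sum_I\int dU\,e^{\Tr\Sigma\Lambda}\,
\sy_I\Bigl(\bigotimes_{i\in I}\Lambda\mathsf p_i\Bigr).
\]
Here we used $v/(v-\Lambda)=1+\Lambda/(v-\Lambda)$, and
$\mathsf p_i\mathsf p_j=0$ for $i\ne j$, so that the term $1$ forces a fixed point. On
the right side we absorb $\xi_i-s_i$ into row $i$. It remains a determinant of commuting
functions of the individual $x_l$, divided by their Vandermonde determinant. By the
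Cauchy--Binet formula, $\mathbb T=\sum_\kappa t_\kappa\mathsf s_\kappa(\Lambda)$, where the
$t_\kappa$ are the maximal minors of a matrix with commuting entries, and
$t_\emptyset=1$. They therefore commute and obey Giambelli's identity \cite{Mac}
\begin{equation}
t_{(p_1\dots p_m|q_1\dots q_m)}=\det[t_{(p_i|q_j)}].
\label{Giam}
\end{equation}

Expanding the exponential and using (iii) expresses $t_\kappa$, for all large $d$, as
one polynomial in the $s_i$, $1/v_i$ and $\Tr\Sigma^l$, with coefficients rational in
$d$. Any finite number of these variables are algebraically independent for large $d$.
Hence commutativity and Eq.~\eqref{Giam} are formal identities, and we may put
$\Tr\Sigma^l=0$ for all $l\ge1$. This removes all cycles without a marked point. Then
$\mathbb T-1$ is the series defining $\mathcal T_m$, with $w_k$ replaced by
$\prod_{l\le k}(d+J_l)^{-1}$.

In each degree, this series is a polynomial in the traces of powers of $\Lambda$, so we
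may return to the supermatrix $\Lambda$. We now let $d\to0$. As in Ref.~\cite{Novaes},
the rank of a diagram counts the powers of $d$. By (i) and (ii),
$d^m\prod_l(d+J_l)^{-1}\to w_k$ on $\mathcal V^{\otimes k}$. Thus
$d^m\mathbb T\to\mathcal T_m$ in each degree. For $m=1$ we have
$\mathsf s_{(p|q)}=(x+y)x^py^q$. It follows that the limits
$\hat t_{pq}=\lim d\,t_{(p|q)}$ exist and commute, and that
$\mathcal T_1=(x+y)\sum\hat t_{pq}x^py^q$. For general $m$, lower ranks drop out of the
limit by Eq.~\eqref{Giam}, and higher ranks vanish by (ii). Using (ii) and Cauchy--Binet
once more,
\[
\Delta\,\mathcal T_m=\sum_{(p|q)}\det[\hat t_{p_iq_j}]\det[x_j^{p_i}]\det[y_j^{q_i}]
=\det\Bigl[\frac{\mathcal T_1(x_j,y_l)}{x_j+y_l}\Bigr],
\]
first for small $x,y$ and then by analytic continuation. It remains to show
$\mathcal T_1=(x+y)\mathcal K$.

\textit{The case $m=1$.} Let
$\Sigma=\bigl(\begin{smallmatrix}\xi&\eta\\ \bar\eta&\xi'\end{smallmatrix}\bigr)$ with
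Grassmann variables $\eta,\bar\eta$. Let $\mathcal L$ extract the coefficient of
$\eta\bar\eta$, multiply by $e^{x\xi+y\xi'}/(2\pi i)^2$ and integrate over the contours of
Eq.~\eqref{K}. We claim
\begin{equation}
\mathcal L\bigl[(\Sigma^{-1})^{\otimes k}\bigr]=\Lambda^{\otimes k}w_k .
\label{Lap}
\end{equation}
Write $\Sigma=\diag(\xi,\xi')(1+O)$, so that $(1+O)^{-1}=\exp(-O+O^2/2)$. Let $Q$ be the
sum over all slots of the odd matrix unit which maps the odd vector to the even one. Then
$Q^2=0$ and $QQ^\dagger+Q^\dagger Q=k$. On tensors with $l$ odd factors, the coefficient of
$\eta\bar\eta$ in $(\Sigma^{-1})^{\otimes k}$ is
\[
\frac{(k-2l)+(QQ^\dagger-Q^\dagger Q)}{2\,\xi^{k-l+1}\xi'^{\,l+1}}
=\frac{k-l-Q^\dagger Q}{\xi^{k-l+1}\xi'^{\,l+1}} .
\]
This space is the sum of the hooks $(k-l-1|l)$ and $(k-l|l-1)$, on which $Q^\dagger Q$ is
$0$ and $k$. The integrals give $x^{k-l}y^l/[(k-l-1)!\,l!]$ and
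$-x^{k-l}y^l/[(k-l)!\,(l-1)!]$, respectively, which proves Eq.~\eqref{Lap}. Inserting it
into Eq.~\eqref{Phi} and summing the geometric series in the cycle lengths, we obtain
$\mathcal T_1=\mathcal L[\mathcal G(\Sigma,\Lambda)]$.

The function $\mathcal G$ is invariant under simultaneous conjugation. Conjugating with
$\bigl(\begin{smallmatrix}1&0\\ \alpha&1\end{smallmatrix}\bigr)$, where
$\alpha=\bar\eta/(\xi-\xi')$, turns $(\Sigma,\Lambda)$ into
$(\Sigma_0+\eta\alpha,\Lambda_0)$ with
\[
\Sigma_0=\begin{pmatrix}\xi&\eta\\0&\xi'\end{pmatrix},\qquad
\Lambda_0=\begin{pmatrix}x&0\\ \beta&-y\end{pmatrix},\qquad\beta=-(x+y)\alpha .
\]
Write $\mathcal G(\Sigma_0,\Lambda_0)=\mathcal G_0+\eta\beta\,\mathcal G_1$. The coefficient
of $\eta\bar\eta$ in $\mathcal G(\Sigma,\Lambda)$ is then
$[(\partial_\xi+\partial_{\xi'})\mathcal G_0-(x+y)\mathcal G_1]/(\xi-\xi')$. After an
integration by parts, $\mathcal T_1=(x+y)\mathcal K$ follows from
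\[
\mathcal G_0+\mathcal G_1=\mathcal M_+(\xi,x)\,\mathcal M_-(\xi',-y).
\]

To verify this identity, sort the terms $\pi_+\pi_-$ on the right by the intersection of
their sets $I_+,I_-$. Disjoint sets give $\mathcal G_0$, in which each cycle is purely even,
or purely odd with a sign $-1$. If the sets share two points, a symmetrizer meets an
antisymmetrizer and the sum vanishes. If they share exactly one point $i$, the two cycles
through $i$ merge. The merged cycle consists of an even arc from $j=\pi_+(i)$ to $i$ and
an odd arc back to $j$. Moving $\pi_+$ to the right turns $1/(v_i+y)$ into $1/(v_j+y)$. So
$i$ carries both of its $\xi$ denominators and $j$ both of its $v$ denominators. These are
exactly the terms of $\mathcal G_1$, with the off-diagonal entry
$-\eta/[(\xi-s_i)(\xi'-s_i)]$ at $i$ and $\beta/[(v_j+y)(v_j-x)]$ at $j$. The minus sign
matches that of the cycle of $\pi_-$ through $i$. This proves Eq.~\eqref{claim}.

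\medskip
\textit{Appendix D: Explicit derivation for two energies} ---
A common real shift of the energies changes $\psi_J$ only by a phase, so let
$s_{1,2}=\pm i\omega$. We take $\omega\ne0$; the formulae for $\psi_J$ extend to
$\omega=0$ by continuity. Put
\[
g=\frac1{2i\omega},\qquad h=\frac{v_1-v_2}2-g\,(1\,2),\qquad h_{1,2}=\frac{v_1+v_2}2\pm h .
\]
Then $h^2=(v_1-v_2)^2/4+g^2$ and $h_1h_2=v_1v_2-g^2$. The residues of
$(v_1-x)(v_2-x)\mathcal M_+$ at $s_1,s_2$ are $h_2-x+g$ and $h_1-x-g$. Those of
$-(v_1+y)(v_2+y)\mathcal M_-$ are $h_2+y-g$ and $h_1+y+g$. We do the $\xi'$ integral in
Eq.~\eqref{K} first. At the resulting double pole $\xi=s_1$ we use
\[
(v_1-x)(v_2-x)+x(h_2-x+g)+g(h_1-x-g)=h_1(h_2-x+g),
\]
and similarly at $s_2$. With $\chi(v)=\prod_j(v-\Lambda_j)$, here $(v-x)(v+y)$, we find
\begin{equation}
\chi(v_1)\chi(v_2)\,\mathcal K=
\begin{pmatrix}e^{i\omega x}(h_2-x+g)\\ e^{-i\omega x}(h_1-x-g)\end{pmatrix}^{\!T}
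\begin{pmatrix}h_1&g\\-g&h_2\end{pmatrix}
\begin{pmatrix}e^{i\omega y}(h_2+y-g)\\ e^{-i\omega y}(h_1+y+g)\end{pmatrix}.
\label{K2}
\end{equation}
Every expression below reduces to one that is linear in $h$, with coefficients symmetric
in $v_1,v_2$. The sums over $\pi$ and over the orderings in Eq.~\eqref{psi} then amount to
replacing $h$ by $-g$ and multiplying by the number of orderings.

For $m=1$ put $\tau=x+y$. At $v=(x,x)$ and $v=(x,-y)$, the right side of Eq.~\eqref{K2}
becomes, respectively,
\begin{gather*}
\frac{2\tau}{\omega^2}\bigl[\omega x\sin\omega\tau-\sin\omega x\sin\omega y\bigr],\\
\frac{\tau}{\omega^2}\bigl[\omega x\cos\omega x\sin\omega y-\omega y\sin\omega x\cos\omega y
-\sin\omega x\sin\omega y\bigr].
\end{gather*}
Multiplication by $1/(x\tau)^2$ and $-2/(xy\tau^2)$ gives $\psi_J=2\phi_1/\tau$ and
$\psi_J=2\phi_2/\tau$, and hence $I_1$.

For $m=2$, the determinant \eqref{det} factorizes by Eq.~\eqref{K2} into three
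$2\times2$ determinants, the middle one being $v_1v_2$. Let $R_x$ and $R_y$ be the
averages of $(v_1-x_1)(v_2-x_2)$ and $(v_1+y_1)(v_2+y_2)$ over the exchange of $v_1$ and
$v_2$. Then
\begin{align*}
\det\mathcal K=-\frac{4\omega^2x_{12}y_{12}\,v_1v_2}{\chi(v_1)\chi(v_2)}
&\bigl[j_0(\omega x_{12})R_x-ix_{12}\,j_1(\omega x_{12})(h-g)\bigr]\\
\times&\bigl[j_0(\omega y_{12})R_y+iy_{12}\,j_1(\omega y_{12})(h+g)\bigr].
\end{align*}
By the above rule, the product of the two brackets is replaced by
\[
\mathsf aR_xR_y+\tfrac12\,\mathsf c\,x_{12}^2R_y+\tfrac14\,\mathsf b\,x_{12}y_{12}(v_1-v_2)^2 .
\]
With $\Theta=\tau_{11}\tau_{12}\tau_{21}\tau_{22}$, the values needed for the residues are
\[
\begin{array}{c|ccc}
(v_1,v_2)&R_x&R_y&\chi'(v_1)\chi'(v_2)\\ \hline
(x_1,x_1)&0&\tau_{11}\tau_{12}&(x_{12}\tau_{11}\tau_{12})^2\\
(x_1,x_2)&-x_{12}^2/2&\tau_+/2&-x_{12}^2\Theta\\
(-y_1,-y_2)&\tau_+/2&-y_{12}^2/2&-y_{12}^2\Theta\\
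(x_1,-y_1)&\ -x_{12}\tau_{11}/2\ &\ -y_{12}\tau_{11}/2\ &
-x_{12}y_{12}\tau_{11}^2\tau_{12}\tau_{21}
\end{array}
\]
Since $\tau_-=x_{12}y_{12}=\Theta\Delta$, the four rows give
$\psi_J=-2\omega^2\Delta\,\phi_k$ for $k=3,4,5,6$. Under relabeling of the $x_j$ and of
the $y_j$, they represent $2,1,1$ and $4$ multisets $J$. Inserting this into
Eq.~\eqref{sig} yields $I_2$ and proves Theorem 2. \hfill$\square$

\end{document}
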